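# WHEN GENERALIZED SMOOTHING SPLINES CONVERGE ON ALL EQUIDISTRIBUTED DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egerstedt and Martin showed that, for a fixed smoothing parameter and Gaussian noise, the smoothing spline generated by a linear control system converges whenever the sample times are equidistributed. We determine exactly when this remains true for a parameter $\lambda_N$ that depends on the sample size. The system starts at rest and has relative degree $r\ge2$, the signal is continuous, and the noise is i.i.d. with sample mean tending to zero in probability. For $\lambda_N\to0$, the spline converges in probability to the signal on all equidistributed designs if and only if three conditions hold. The signal, extended by zero to negative times, has a Lipschitz derivative of order $r-2$; the sample mean of the noise lies within $O_P(\lambda_N^{1/2})$ of its median; and this median is $O(\lambda_N^{(r-1)/(2r-1)})$. The convergence is then uniform, and we bound its speed.

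**Mathematics Subject Classification.** 93E14, 62G08, 41A15.

**Keywords and phrases.** Smoothing splines, linear systems, optimal control, equidistribution, heavy tails.

## 1. Introduction

Suppose that a continuous function $f$ on $[0,1]$ is sampled at deterministic times $t_1,\dots,t_N$, and that the recorded values are $f(t_i)+\epsilon_i$, with independent, identically distributed errors. A generalized smoothing spline [15] fits these values by the output of a linear control system, with a weight $\lambda$ on the control energy. Egerstedt and Martin [2, Th. 4.1] showed that, for fixed $\lambda$ and Gaussian errors, it converges pointwise in probability to the solution of a tracking problem. They ask only that the sample times be equidistributed. Their limit is in general different from $f$, and to recover $f$ one must let $\lambda$ tend to zero. Our main result characterizes the signals, error distributions and sequences $\lambda_N$ for which equidistribution alone still guarantees convergence.

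Much is known about vanishing $\lambda$ under stronger assumptions on the sampling. Thorpe and Johansen [16] treat i.i.d. sample times and signals of finite penalty. Eggermont and LaRiccia [3] obtain uniform rates for smooth signals, i.i.d. times with a density bounded above and below, and errors with more than two moments. Hou and Li [4] study kernel estimators of Hölder signals under such designs, with sub-Gaussian errors. For deterministic times and signals of infinite penalty, the bounds of [9, 19] involve the ratio of the largest to the smallest gap, which equidistribution does not control. On regular designs these methods can give sharper rates than ours. What is new here, to our knowledge, is a criterion that is both necessary and sufficient under the sampling hypothesis of [2].

The closest earlier results of that kind concern polynomial spline interpolation of exact data on arbitrary meshes, surveyed in [18]. For the role of the Lipschitz class in the cubic case, see Privalov [11]. For degree $2r-1$, mesh-independent bounds for the derivatives of orders $r$ and $r-1$ are due to Shadrin [14] and Volkov [17]. Our sufficiency proof rests on Shadrin's theorem.

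Throughout, the system is
$$\dot x=Ax+bu,\qquad x(0)=0,\qquad y=cx,\tag{1.1}$$
with scalar input and output. Its relative degree $r$ is the least integer with $cA^{r-1}b\neq0$. We assume $2\le r<\infty$, which covers the controllable and observable systems with $cb=0$ of [2]. After rescaling $u$ and $\lambda$, we take $cA^{r-1}b=1$. The following objects are used in every section.

**Definition 1.1.** For $\lambda_N>0$, the spline $y_N$ is the output of (1.1) that minimizes
$$\frac1N\sum_{i=1}^N\big(y(t_i)-f(t_i)-\epsilon_i\big)^2+\lambda_N\int_0^1u(t)^2\,dt .$$
For $\lambda>0$, the curve $h_\lambda$ is the output that minimizes $\int_0^1(y-f)^2dt+\lambda\int_0^1u^2dt$.

**Definition 1.2.** A *design* is a list $t_1,\dots,t_N\in[0,1]$, with repetitions allowed. Its *discrepancy* is
$$\Delta=\sup_{0\le x\le1}\big|N^{-1}\#\{i:t_i\le x\}-x\big|.$$
A sequence of designs, one for each $N$ and not necessarily nested, is *equidistributed* if $\Delta_N\to0$. Equivalently, $N^{-1}\sum\varphi(t_i)\to\int_0^1\varphi$ for every continuous $\varphi$.

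The last condition is the hypothesis of [2], whose normalization forces a time interval of length one.

**Definition 1.3.** The class $\mathcal F$ consists of the $f\in C^{r-2}[0,1]$ such that $f^{(r-2)}$ is Lipschitz and $f(0)=\dots=f^{(r-2)}(0)=0$. Its norm is $\|f\|_{\mathcal F}=\|f^{(r-1)}\|_\infty$.

We assume that $\bar\epsilon_N=N^{-1}\sum\epsilon_i$ tends to zero in probability, as it does for integrable errors of mean zero. Let $m_N$ be a median of $\bar\epsilon_N$. We will show that $y_N-h_{\lambda_N}\to0$ in probability for all equidistributed designs if and only if

- **(C1)** $f\in\mathcal F$, or $\inf_N\lambda_N>0$;
- **(C2)** $\bar\epsilon_N-m_N=O_P(\lambda_N^{1/2})$;
- **(C3)** $m_N=O(\lambda_N^{(r-1)/(2r-1)})$.

The spline is linear in the data, so we estimate its response to noise in Section 3 and its response to the signal in Section 4. Section 5 shows that clustered sample times detect every signal outside $\mathcal F$. In Section 6 we construct the designs that force (C2) and (C3), and complete the proof. Section 7 works out some special cases.

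## 2. Basic results

This section collects standard facts in the form we need. In Sections 2–4, $C$ denotes constants that depend only on the system.

Let $g(t)=ce^{At}b$ for $t\ge0$ and $g(t)=0$ for $t<0$. Then $y=g*u$, and $g(t)=t^{r-1}/(r-1)!+O(t^r)$ as $t\downarrow0$. From $y^{(r)}=cA^rx+u$ we get
$$u=y^{(r)}+v*y^{(r)},\qquad v(t)=-cA^re^{(A-bcA^r)t}b .$$
Hence $u\mapsto y$ is a bijection of $L_2[0,1]$ onto
$$H=\{y\in W_2^r[0,1]:\ y(0)=\dots=y^{(r-1)}(0)=0\}\subset\mathcal F .$$
We give $H$ the norm $\|y\|=\|u\|_2$, which is equivalent to $\|y^{(r)}\|_2$ and dominates the norm of $C^{r-1}[0,1]$ up to a constant. Its inner product satisfies
$$\langle y,\varphi\rangle=\int_0^1\big(y^{(r)}+Ry^{(r)}\big)\varphi^{(r)},\qquad \|Ry^{(r)}\|_\infty\le C\|y\|_{\mathcal F}.\tag{2.1}$$
Here $R$ is the integral operator with kernel $v(|s-t|)+\int_{\max(s,t)}^1v(x-s)v(x-t)\,dx$. This kernel is Lipschitz, so one integration by parts gives the inequality in (2.1).

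The reproducing kernel of $H$ is $K(s,t)=\int_0^1g(s-x)g(t-x)\,dx$. The control that produces $K(\cdot,t)$ is $g(t-\cdot)$. For finite $X\subset(0,1]$, the matrix $K(X,X)$ is positive definite, and
$$\Pi_Xf=K(\cdot,X)K(X,X)^{-1}f(X)$$
is the interpolant of least energy. Let $H_X$ be the subspace of functions vanishing on $X$, and $K_X$ its reproducing kernel. For $Y$ disjoint from $X$, block inversion gives
$$\Pi_{X\cup Y}f=\Pi_Xf+K_X(\cdot,Y)K_X(Y,Y)^{-1}(f-\Pi_Xf)(Y).\tag{2.2}$$

Now fix a design and $\lambda>0$, and put
$$\alpha=N\lambda,\qquad [y,\varphi]=\langle y,\varphi\rangle+\alpha^{-1}\sum_iy(t_i)\varphi(t_i).$$
The smoothing spline $Sd$ of a data vector $d$ is characterized by
$$[Sd,\varphi]=\alpha^{-1}\sum_id_i\varphi(t_i),\qquad\varphi\in H.\tag{2.3}$$
We write $Sf$ when $d_i=f(t_i)$, so that $y_N=Sf+S\epsilon$. With $\mathbf t=(t_i)$, we have $Sd=K(\cdot,\mathbf t)(K(\mathbf t,\mathbf t)+\alpha I)^{-1}d$, which is continuous in the sample times.

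Let $X$ be the set of positive sample times, $n_x$ the multiplicity of $x$, and $\bar d_x$ the mean of the data at $x$. Grouping equal times gives
$$Sd=K(\cdot,X)\big(K(X,X)+\operatorname{diag}(\alpha/n_x)\big)^{-1}\bar d.\tag{2.4}$$

We call $\delta\in(0,1]$ *admissible* if $\delta=1$, or if every closed subinterval of $[0,1]$ of length $\delta$ contains at least $\alpha\delta^{1-2r}$ sample times. Such an interval always contains at least $N(\delta-2\Delta)$ of them, so
$$\delta=\min\big\{1,\ \max\{4\Delta,(2\lambda)^{1/(2r)}\}\big\}\tag{2.5}$$
is admissible. The next lemma is a sampling inequality of a familiar type; compare [12].

**Lemma 2.1.** *If $\delta$ is admissible, $y\in H$ and $0\le j\le r-1$, then $\|y^{(j)}\|_\infty\le C\delta^{r-j-1/2}[y,y]^{1/2}$.*

*Proof.* Let $[y,y]=1$. If $\delta\ge1/(2r)$, use $\|y\|\le1$. Otherwise, since $\sum y(t_i)^2\le\alpha$, each interval of length $\delta$ contains a point where $|y|\le\delta^{r-1/2}$. An interval of length $2r\delta$ contains $r$ such points, at mutual distances at least $\delta$. On that interval, $y$ differs from a Taylor polynomial of degree $r-1$ by a function whose $j$th derivative is at most $C\delta^{r-j-1/2}$. Lagrange's formula at the $r$ points gives the same bounds for the polynomial. □

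## 3. The data is noise alone

We show here that the size of the sample mean controls the response to noise. We begin with errors that have second moments.

**Lemma 3.1.** *Let $\delta$ be admissible, and let $\xi$ be a random vector with $\mathbb E(\sum w_i\xi_i)^2\le\sigma^2\sum w_i^2$ for all $w\in\mathbb R^N$. Then*
$$\mathbb E\|(S\xi)^{(j)}\|_\infty^2\le C\sigma^2\alpha^{-1}\delta^{2(r-1-j)},\qquad0\le j\le r-2 .$$

*Proof.* Taking $\varphi=Sd$ in (2.3) gives $[Sd,Sd]\le\alpha^{-1}\sum d_i^2$. By Lemma 2.1, for $j\le r-1$ the functional $d\mapsto(Sd)^{(j)}(t)$ has squared Euclidean norm at most $C\alpha^{-1}\delta^{2r-2j-1}$. Thus
$$\mathbb E\,(S\xi)^{(j)}(t)^2\le C\sigma^2\alpha^{-1}\delta^{2r-2j-1}.$$
Integrate in $t$, and apply $\|z\|_\infty^2\le2\delta^{-1}\|z\|_2^2+2\delta\|z'\|_2^2$ to $z=(S\xi)^{(j)}$. □

To remove the moment assumption we use an inequality of Montgomery-Smith [7]. There is a universal constant $c_0$ such that the partial sums $Z_k$ of any i.i.d. sequence satisfy
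$$\mathbb P\Big(\max_{k\le N}|Z_k|>x\Big)\le c_0\,\mathbb P(|Z_N|>x/c_0).\tag{3.1}$$

**Theorem 3.2.** *Let $a_N$ and $\rho_N>0$ be numbers with $\bar\epsilon_N-a_N=O_P(\rho_N)$. For any sequence of designs and any admissible $\delta_N$,*
$$\|(S(\epsilon-a_N))^{(j)}\|_\infty=O_P\big(\rho_N\lambda_N^{-1/2}\delta_N^{r-1-j}\big),\qquad0\le j\le r-2 .$$

*Proof.* Put $\zeta_i=(\epsilon_i-a_N)/(N\rho_N)$ and fix $0<\eta<1/160$. By (3.1) there is an $L$, independent of $N$, such that all partial sums of $\zeta_1,\dots,\zeta_N$ lie in $[-L/2,L/2]$ with probability at least $1-\eta$. On this event each $\zeta_i$ equals $\zeta_i'=\zeta_i\mathbf 1_{\{|\zeta_i|\le L\}}$. In particular, $Z=\sum\zeta_i'$ satisfies $\mathbb P(|Z|>L)\le\eta$.

We claim that $Q=\mathbb EZ^2\le2L^2$. Otherwise, with $V=\operatorname{Var}Z$,
$$\mathbb EZ^4\le8\big((\mathbb EZ)^4+3V^2+4L^2V\big)\le40Q^2 .$$
The Paley–Zygmund inequality then gives $\mathbb P(|Z|>L)\ge\mathbb P(Z^2>Q/2)\ge1/160$, a contradiction.

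It follows that
$$\mathbb E\Big(\sum w_i\zeta_i'\Big)^2\le\big(\operatorname{Var}\zeta_1'+N(\mathbb E\zeta_1')^2\big)\sum w_i^2=\frac QN\sum w_i^2 .$$
So Lemma 3.1 applies to $\xi=N\rho_N\zeta'$ with $\sigma^2/\alpha=2L^2\rho_N^2/\lambda_N$. This vector equals $\epsilon-a_N$ with probability at least $1-\eta$, and $\eta$ is arbitrarily small. □

## 4. The data is free of noise

A signal in $\mathcal F$ may have infinite energy, so it cannot serve as a competitor in the minimization. We show instead that $S$ is bounded on $\mathcal F$, uniformly in the design and in $\lambda$. A superscript $0$ refers to the chain of integrators $y^{(r)}=u$.

We use the following consequence of Shadrin's theorem, due to Ciesielski and proved in [10, Lem. 4.1]. Let $B_i$ be the B-splines of order $r$, normalized to sum to one, on a knot sequence $(\tau_i)$ with $r$-fold end knots. Put $\kappa_i=\tau_{i+r}-\tau_i>0$. Then the inverse $(a_{ij})$ of the Gram matrix $(\int B_iB_j)$ satisfies
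$$|a_{ij}|\le C\gamma^{|i-j|}/\max(\kappa_i,\kappa_j),\tag{4.1}$$
where $C$ and $\gamma\in(0,1)$ depend only on $r$. Our first lemma is Volkov's bound [17], adapted to the present end conditions.

**Lemma 4.1.** *For $f\in\mathcal F$ and finite $X\subset(0,1]$, we have $\|\Pi_X^0f\|_{\mathcal F}\le C\|f\|_{\mathcal F}$.*

*Proof.* Let $X=\{x_1<\dots<x_n\}$, and set $\tau_1=\dots=\tau_r=0$ and $\tau_{r+l}=x_l$. Let $G$ be the Gram matrix of $B_1,\dots,B_n$.

We first check that $G^{-1}$ obeys (4.1). Add an $r$-fold knot at $T>1$. The inverse of the enlarged Gram matrix has upper left block $G^{-1}+G^{-1}EWE^{\mathsf T}G^{-1}$. Here $E$ is the off-diagonal block of the enlarged matrix, with entries in $[0,1]$, and $W$ is the lower right block of its inverse. By (4.1), $W\to0$ as $T\to\infty$, which proves the assertion.

Let $\|f\|_{\mathcal F}=1$ and $y=\Pi_X^0f$. The function $y^{(r)}$ lies in the span of the $(x_l-\cdot)_+^{r-1}$, so $y^{(r)}=\sum_{i\le n}\beta_iB_i$. Consider the divided differences
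$$d_j=(r-1)!\,[\tau_j,\dots,\tau_{j+r-1}]y,\qquad1\le j\le n+1 .$$
We have $d_1=y^{(r-1)}(0)=0$. For $j\ge2$ the knot $0$ occurs at most $r-1$ times, so $y$ can be replaced by $f$, and $|d_j|\le1$. Peano's formula gives $\int y^{(r)}B_j=d_{j+1}-d_j$. Hence $|\beta_i|\le C/\kappa_i$ by (4.1), and $\int|\beta_iB_i|\le C$.

The intervals $[\tau_j,\tau_{j+r-1}]$ cover $[0,x_n]$. Each contains a point where $y^{(r-1)}=d_j$, and meets the open supports of fewer than $2r$ B-splines. Thus $|y^{(r-1)}|\le C$ on $[0,x_n]$. On $[x_n,1]$ this derivative is constant. □

**Lemma 4.2.** *For every design, every $\lambda>0$ and every $f\in\mathcal F$, we have $\|Sf\|_{\mathcal F}\le C\|f\|_{\mathcal F}$.*

*Proof.* We use the fact that a smoothing spline is an average of interpolants [8, 13]. For a positive definite matrix $M$ indexed by $X$ and a positive diagonal matrix $D$,
$$\det(M+D)=\sum_{Y\subset X}\det M_{YY}\prod_{x\notin Y}D_{xx}.$$
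Differentiation in the entries of $M$ exhibits $(M+D)^{-1}$ as a convex combination of the matrices $M_{YY}^{-1}$, padded with zeros. By (2.4), $y_0=S^0f$ is a convex combination of the $\Pi_Y^0f$, where $\Pi^0_\emptyset f=0$. Lemma 4.1 gives $\|y_0\|_{\mathcal F}\le C\|f\|_{\mathcal F}$.

Let $z=Sf-y_0$. Subtracting the equations (2.3) for the two systems gives $[z,\varphi]=-\int(Ry_0^{(r)})\varphi^{(r)}$. Taking $\varphi=z$ and using (2.1), we obtain $\|z\|\le C\|y_0\|_{\mathcal F}$. Since $\|z\|_{\mathcal F}\le C\|z\|$, the lemma follows. □

**Theorem 4.3.** *If $f\in\mathcal F$ and $\delta$ is admissible, then*
$$\|(Sf-f)^{(j)}\|_\infty\le C\delta^{r-1-j}\|f\|_{\mathcal F},\qquad0\le j\le r-1 .$$

*Proof.* Let $\|f\|_{\mathcal F}=1$, $e=Sf-f$ and $M=\|e\|_\infty$. Lemma 4.2 gives $\|e\|_{\mathcal F}\le C$. The Landau–Kolmogorov inequality on intervals of length $\ell\le1$ therefore reads
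$$\|e^{(j)}\|_\infty\le C_1(\ell^{-j}M+\ell^{r-1-j}).\tag{4.2}$$
It is enough to prove $M\le C\delta^{r-1}$ and then take $\ell=\delta$.

Put $L=\max(3,12C_1)$. If $L\delta>1$, the bound $M\le C$ suffices. Otherwise choose an interval $I\subset[0,1]$ of length $3\delta$ on which $|e|$ attains $M$. By (4.2) with $\ell=L\delta$, the oscillation of $e$ on $I$ is at most $M/4+C\delta^{r-1}$. So either $M\le4C\delta^{r-1}$, or $e$ has constant sign and $|e|\ge M/2$ on $I$.

In the second case, take a smooth $\varphi\ge0$ supported in the interior of $I$, equal to one on its middle third, with $\|\varphi^{(k)}\|_\infty\le C\delta^{-k}$ for $k\le r+1$. Admissibility, (2.3) and (2.1) give
$$\frac M2\,\delta^{1-2r}\le\alpha^{-1}\Big|\sum_i e(t_i)\varphi(t_i)\Big|=|\langle Sf,\varphi\rangle|\le C\|Sf\|_{\mathcal F}\big(\|\varphi^{(r+1)}\|_1+\|\varphi^{(r)}\|_1\big)\le C\delta^{-r}.\qquad\square$$

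The median of the noise acts as a constant signal. Nonzero constants are incompatible with $x(0)=0$ and need their own estimate.

**Lemma 4.4.** *If $\lambda\le1$ and $\delta$ is admissible, then*
$$\|(S1)^{(j)}\|_\infty\le C\lambda^{-(r-1)/(2r-1)}\delta^{r-1-j},\qquad0\le j\le r-1 .$$

*Proof.* Put $\omega=\lambda^{1/(2r-1)}$. There are only $N$ sample times, so admissibility implies $\omega\le\delta$. Choose a smooth $\chi$ with values in $[0,1]$ that vanishes near $0$, equals one on $[\omega,1]$, and satisfies $\|\chi^{(j)}\|_\infty\le C\omega^{-j}$. Let
$$\psi=\alpha^{-1}\sum_i(1-\chi(t_i))K(\cdot,t_i).$$
By (2.3), $[\psi-S\psi,\varphi]=\langle\psi,\varphi\rangle=[S(1-\chi),\varphi]$ for all $\varphi\in H$. Hence
$$S1=\chi+S(\chi-\psi)-(\chi-\psi).$$
Moreover $\|K(\cdot,t)\|_{\mathcal F}\le C\int_0^t|g|\le Ct^r$, so $\|\psi\|_{\mathcal F}\le C\omega^r/\lambda=C\omega^{1-r}$. Apply Theorem 4.3 to $\chi-\psi$, and note that $\omega^{-j}\le\omega^{1-r}\delta^{r-1-j}$. □

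We finally compare with the tracking problem. For fixed $\lambda$, the convergence in part (a) goes back to [15].

**Lemma 4.5.** (a) *If $f$ is continuous, $\inf\lambda_N>0$ and the designs are equidistributed, then $\|Sf-h_{\lambda_N}\|\to0$.*

(b) *If $f\in\mathcal F$, then $h_\lambda\to f$ in $C^{r-2}[0,1]$ as $\lambda\to0$.*

*Proof.* Let $\mu_N$ be the empirical measure of the design, $h=h_{\lambda_N}$ and $z=Sf-h$. The two optimality conditions give
$$\int z^2d\mu_N+\lambda_N\|z\|^2=\int(f-h)z\,(d\mu_N-dt).$$
Since $\|h\|^2\le\|f\|_2^2/\lambda_N$, the functions $(f-h)\varphi$ with $\|\varphi\|\le1$ lie in a fixed compact subset of $C[0,1]$. Weak convergence of $\mu_N$ is uniform on that set, which proves (a).

For (b), fix $\lambda\le1/2$ and let $N\to\infty$ with $t_i=i/N$. Part (a), (2.5) and Theorem 4.3 give $\|(h_\lambda-f)^{(j)}\|_\infty\le C\lambda^{(r-1-j)/(2r)}\|f\|_{\mathcal F}$. □

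## 5. The sample times cluster

We now show that bounded interpolants force $f\in\mathcal F$. A cluster of nodes measures a divided difference of $f$. The difficulty is to make this measurement felt at a prescribed time elsewhere, since the kernel of a general system need not have any sign pattern. The next lemma achieves this by adding nodes. Its use of paths is akin to the path expansions for Gaussian graphical models [5].

**Lemma 5.1.** *Let $X_0\subset(0,1]$ be finite and $t\in(0,1]\setminus X_0$.*

(a) *There is a finite $X$ with $X_0\subset X\subset(0,1]\setminus\{t\}$ and $\Pi_Xg(t)\ne g(t)$.*

(b) *Let $\tau\in(0,1]\setminus(X_0\cup\{t\})$ and $1\le j\le r-1$. There is a finite $X$ with $X_0\subset X\subset(0,1]\setminus\{t,\tau\}$ such that the representer $k$ of evaluation at $t$ in the space*
$$\{\varphi\in H_X:\ \varphi(\tau)=\dots=\varphi^{(j-1)}(\tau)=0\}$$
*satisfies $k^{(j)}(\tau)\ne0$.*

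*Proof.* In case (a), let $H_*=H_{X_0}$ and $Z=X_0$. In case (b), let $H_*$ be the displayed space with $X_0$ in place of $X$, and $Z=X_0\cup\{\tau\}$. Let $K_*$ be the reproducing kernel of $H_*$. Join two points $s,s'$ of $\Omega=(0,1]\setminus Z$ by an edge if $K_*(s,s')\neq0$.

This graph is connected. Indeed, $K_*$ is continuous and positive on the diagonal of $\Omega$, so each interval of $\Omega$ lies in one component. Let $z\in Z$, $z<1$, and let $i$ be the number of conditions imposed at $z$. Since $r\ge2$, we have $i\le r-1$. As $s\to0$, the functionals $\varphi\mapsto\varphi(z+s)/s^i$ converge in norm on $H_*$ to the nonzero functional $\varphi\mapsto\varphi^{(i)}(z)/i!$. Thus $K_*(z-s,z+s)\ne0$ for small $s>0$, and neighbouring intervals are joined.

Let $F$ be any function on $\Omega$ that is not identically zero. We claim that some finite $Y\subset\Omega\setminus\{t\}$ satisfies
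$$F(t)-K_*(t,Y)K_*(Y,Y)^{-1}F(Y)\ne0.\tag{5.1}$$
If $F(t)\ne0$, take $Y=\emptyset$. Otherwise take a shortest path $t,s_1,\dots,s_m$ from $t$ to the set $\{F\ne0\}$, and let $Y=\{s_1,\dots,s_m\}$. By minimality, only the first entry of $K_*(t,Y)$ and the last entry of $F(Y)$ are nonzero. Also $K_*(Y,Y)$ is tridiagonal, with nonzero entries next to the diagonal. By the cofactor formula, the $(1,m)$ entry of its inverse is nonzero. This proves (5.1).

Put $X=X_0\cup Y$. For (a), use $F=g-\Pi_{X_0}g$, which is not identically zero because $g^{(r-1)}(0+)=1$. By (2.2), the left side of (5.1) is $g(t)-\Pi_Xg(t)$. For (b), let $F$ be the representer of $\varphi\mapsto\varphi^{(j)}(\tau)$ in $H_*$. The left side of (5.1) is then $k^{(j)}(\tau)$. □

We call a set *$\eta$-dense* if it meets every closed subinterval of $[0,1]$ of length $\eta$.

**Theorem 5.2.** *Let $f$ be continuous and $0<\eta<1$. Suppose that, for two distinct values of $t\in(0,1]$, the numbers $\Pi_Xf(t)$ are bounded as $X$ ranges over the finite $\eta$-dense subsets of $(0,1]$. Then $f\in\mathcal F$.*

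*Proof.* For $0\le j\le r-1$ put
$$D_j=\sup\big\{x_0^{j+1-r}\,\big|[x_0,\dots,x_j]f\big|:\ 1\ge x_0>\dots>x_j\ge x_0/2>0\big\}.$$
It suffices to prove that all $D_j$ are finite. Indeed, mollification then shows that $f$ has a weak derivative of order $r-1$ on $(0,1)$, bounded by $(r-1)!D_{r-1}$. The bound $|f(x)|\le D_0x^{r-1}$ gives the conditions at $0$.

Suppose that $j$ is the least index with $D_j=\infty$. Choose a sequence of clusters $Y=\{x_0,\dots,x_j\}$ along which the expression defining $D_j$ tends to infinity and $x_0\to\tau\in[0,1]$. All limits below are along this sequence. If $j=0$, then $\tau=0$. If $j\ge1$, the recurrence for divided differences bounds that expression by $2D_{j-1}x_0/(x_0-x_j)$. In both cases, therefore, $x_j/x_0\to1$.

Choose one of the two given times with $t\neq\tau$, and a finite $\eta$-dense $X_0\subset(0,1]$ that avoids $t$ and $\tau$. Enlarge it to $X$ by Lemma 5.1(a) if $\tau=0$, and by Lemma 5.1(b) if $\tau>0$. Eventually $Y\cap X=\emptyset$.

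The functionals
$$\ell_i(\varphi)=x_0^{i+1/2-r}[x_0,\dots,x_i]\varphi,\qquad0\le i\le j,$$
span the evaluations on $Y$. Let $\Gamma$ be their Gram matrix on $H_X$, and let $w_i=x_0^{-1/2}\ell_i(K_X(\cdot,t))$. In this basis (2.2) becomes
$$\Pi_{X\cup Y}f(t)-\Pi_Xf(t)=\sum_{i=0}^j(\Gamma^{-1}w)_i\;x_0^{i+1-r}[x_0,\dots,x_i](f-\Pi_Xf).\tag{5.2}$$
Since $\Pi_Xf\in\mathcal F$, the factor multiplying $(\Gamma^{-1}w)_i$ is bounded for $i<j$, and tends to infinity in modulus for $i=j$. The left side is bounded. We reach a contradiction by showing that $\Gamma^{-1}w$ converges to a vector whose last coordinate is nonzero.

*The case $\tau>0$.* Each $\ell_i$ converges in norm to a nonzero multiple of $\varphi\mapsto\varphi^{(i)}(\tau)$. The limits have linearly independent representers $e_0,\dots,e_j$ in $H_X$. So $\tau^{1/2}\Gamma^{-1}w$ converges to the coefficients of the orthogonal projection of $K_X(\cdot,t)$ onto their span. The last coefficient is a positive multiple of $\langle k,e_j\rangle$, where $k$ is the component of $K_X(\cdot,t)$ orthogonal to $e_0,\dots,e_{j-1}$. This $k$ is the function in Lemma 5.1(b), so $\langle k,e_j\rangle\ne0$.

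*The case $\tau=0$.* For $\varphi=g*u$ we have
$$\ell_i(\varphi)=x_0^{-1/2}\int_0^{x_0}u(s)\,q_i(s/x_0)\,ds,\qquad q_i(\xi)=x_0^{i+1-r}[x_0,\dots,x_i]\,g(\cdot-x_0\xi).$$
Since $|g^{(i)}(s)|\le C|s|^{r-1-i}$, the $q_i$ are uniformly bounded. Since $x_j/x_0\to1$, they converge on $(0,1)$ to
$$p_i(\xi)=\frac{(1-\xi)^{r-1-i}}{i!\,(r-1-i)!}.$$
Thus the Gram matrix of the $\ell_i$ on $H$ tends to the invertible matrix $(\int_0^1p_ip_l)$. For fixed $x>0$, we also get $x_0^{-1/2}\ell_i(K(\cdot,x))\to g(x)\int_0^1p_i$. In particular $\ell_i(K(\cdot,x))\to0$, so restriction to $H_X$ does not change the limit of the Gram matrix. As $K_X(\cdot,t)=K(\cdot,t)-K(\cdot,X)K(X,X)^{-1}K(X,t)$, we conclude that
$$\Gamma_{il}\to\int_0^1p_ip_l,\qquad w_i\to\big(g(t)-\Pi_Xg(t)\big)\int_0^1p_i .$$
By Cramer's rule and Lemma 5.1(a), the last coordinate of $\lim\Gamma^{-1}w$ is a nonzero multiple of $\det\big(1/(a_i+b_l+1)\big)$. Here $a_i=r-1-i$, $b_l=r-1-l$ for $l<j$, and $b_j=0$. The $a_i$ are distinct and so are the $b_l$. Hence this Cauchy determinant is nonzero. □

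## 6. The main result

We can now state and prove the characterization.

**Theorem 6.1.** *Let (1.1) have relative degree $r\ge2$, let $f\in C[0,1]$, and let $\lambda_N>0$ be any deterministic sequence. Let the $\epsilon_i$ be i.i.d. with $\bar\epsilon_N\to0$ in probability. The following are equivalent.*

(i) *There are two distinct times $t\in(0,1]$ at which $y_N(t)-h_{\lambda_N}(t)\to0$ in probability for every equidistributed sequence of designs without repeated times.*

(ii) *For every equidistributed sequence of designs, $y_N-h_{\lambda_N}\to0$ in probability in the norm of $C^{r-2}[0,1]$.*

(iii) *Conditions* (C1), (C2) *and* (C3) *hold.*

*If they hold and $\lambda_N\to0$, then for every sequence of designs, equidistributed or not, and all admissible $\delta_N$,*
$$\|(y_N-f)^{(j)}\|_\infty=O_P\big(\delta_N^{r-1-j}\big),\qquad0\le j\le r-2.\tag{6.1}$$
*In particular, $\|y_N-f\|_\infty=O_P\big((\Delta_N+\lambda_N^{1/(2r)})^{r-1}\big)$.*

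*Proof.* The three statements pass to subsequences, since designs given along a subsequence can be completed by equidistant ones. Each of (ii) and (iii) holds if every subsequence has a further subsequence along which it holds. We may therefore pass to subsequences freely, and assume that either $\inf\lambda_N>0$ or $\lambda_N\to0$.

Suppose that $\inf\lambda_N>0$. Then (iii) holds automatically. There are $\rho_N\to0$ with $\bar\epsilon_N=O_P(\rho_N)$. Theorem 3.2 with $a_N=0$ and $\delta_N=1$, together with Lemma 4.5(a), gives (ii), and hence (i).

From now on $\lambda=\lambda_N\to0$. Under (iii), we write
$$y_N-f=(Sf-f)+S(\epsilon-m_N)+m_N\,S1 .$$
Theorem 4.3, Theorem 3.2 with $\rho_N=\lambda_N^{1/2}$, and Lemma 4.4 give (6.1). Then (2.5) and Lemma 4.5(b) give (ii), which implies (i). It remains to derive (iii) from (i).

*Two preparations.* Let $V_N$ be a random variable that depends continuously on the sample times. Suppose that $V_N\to0$ in probability for all equidistributed designs without repeated times. Then for each $\eta>0$ there are $\Delta_0\in(0,1)$ and $N_0$ such that
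$$\mathbb P(|V_N|>\eta)\le\eta\quad\text{for all designs with }N\ge N_0\text{ and }\Delta<\Delta_0.\tag{6.2}$$
Otherwise there would be violating designs with $N\to\infty$ and $\Delta\to0$. By Fatou's lemma the violation survives a small perturbation that makes the times distinct, contradicting the assumption.

Next, let $X\subset(0,1]$ be finite and $(\Delta_0/3)$-dense. The *$X$-design* is obtained by moving each time $i/N$ to a nearest point of $X$. Its discrepancy is at most $\Delta_0/3+1/N$, and each $n_x/N$ has a positive limit. In particular $\alpha/n_x\to0$.

*Necessity of* (C1). For each of the two times $t$, apply (6.2) to $y_N(t)-h_{\lambda_N}(t)$ with $\eta=1/4$. On an $X$-design, the mean error at each node tends to zero in probability. So (2.4) gives $y_N(t)\to\Pi_Xf(t)$ in probability, and consequently
$$\limsup_N|h_{\lambda_N}(t)-\Pi_Xf(t)|\le1/4 .$$
The values $\Pi_Xf(t)$ for different $(\Delta_0/3)$-dense sets thus differ by at most $1/2$. Theorem 5.2 shows that $f\in\mathcal F$.

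Fix one of the two times $t$. By Theorem 4.3 and Lemma 4.5(b), $Sf(t)-h_{\lambda_N}(t)\to0$ on equidistributed designs. Hence (6.2) applies to $V_N=S\epsilon(t)$.

*Necessity of* (C2). We may assume that $\epsilon_1$ is not almost surely zero. Then $\liminf\alpha>0$. Indeed, suppose that $\alpha\to0$ along a subsequence. Take an $X$-design with $t\notin X$ and move one time $t_i$ to $t$. By (2.4), $S\epsilon(t)-\epsilon_i\to0$ in probability, which contradicts (6.2) for small $\eta$. We may thus assume that $\lceil\alpha\rceil/\alpha\to\kappa\in[1,\infty)$.

Let $k_N$ represent evaluation at $t$ for the inner product $[\cdot,\cdot]$. By (2.3),
$$S\epsilon(t)=\sum_iw_i\epsilon_i,\qquad w_i=k_N(t_i)/\alpha .$$
Fix $\eta>0$ and the corresponding $\Delta_0$. We will construct designs with $\Delta<\Delta_0$ such that, for some $c_1>0$ and all large $N$,
$$|w_i|\ge\frac{c_1}{N\sqrt\lambda}\quad\text{for at least }N/3\text{ indices }i.\tag{6.3}$$
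It is essential that the proportion $1/3$ does not depend on $\eta$.

Choose a finite $(\Delta_0/3)$-dense $X\subset(0,1]\setminus\{t\}$. For each $x\in X$, apply Lemma 5.1(b) with $X_0=X\setminus\{x\}$, $\tau=x$ and $j=1$. Let $Y_x$ be the set of added nodes, and $Y=\bigcup_xY_x$. For $p\in[0,\infty)^Y$, the minimizer on $H_X$ of
$$\mathcal E_p(\varphi)=\|\varphi\|^2+\sum_{s\in Y}p_s\varphi(s)^2-2\varphi(t)$$
is
$$k_p=K_X(\cdot,t)-K_X(\cdot,Y)P\big(I+K_X(Y,Y)P\big)^{-1}K_X(Y,t),\qquad P=\operatorname{diag}(p).$$
Each $k_p'(x)$ is a rational function of $p$. It is not identically zero: if $p=0$ off $Y_x$ and $p\to\infty$ on $Y_x$, it tends to the nonzero derivative provided by the lemma. A nonzero polynomial cannot vanish at all positive integer points. Hence there are positive integers $\nu_s$ such that, for $p=\kappa\nu$, the function $k=k_p$ has
$$k'(x)\ne0\quad\text{for every }x\in X.\tag{6.4}$$

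Start from the $X$-design, and move $\nu_s\lceil\alpha\rceil=o(N)$ times to each $s\in Y$. Of the times remaining at each $x\in X$, move half, rounded down, to $x-\theta\sqrt\lambda$. The constant $\theta>0$ is chosen below. For large $N$ the discrepancy is less than $\Delta_0$.

The function $k_N$ minimizes $\mathcal E^N(\varphi)=[\varphi,\varphi]-2\varphi(t)$ on $H$, so
$$\|k_N-k\|^2\le\mathcal E^N(k)-\mathcal E^N(k_N).$$
Since $k$ vanishes on $X$,
$$\mathcal E^N(k)\le\mathcal E_p(k)+\theta^2\|k'\|_\infty^2+o(1).$$
On the other hand, $[k_N,k_N]=k_N(t)\le C\|k_N\|$, so $[k_N,k_N]$ is bounded. As $n_x/\alpha\to\infty$ for $x\in X$, every weak limit point of $k_N$ lies in $H_X$. Weak lower semicontinuity of the norm gives $\liminf\mathcal E^N(k_N)\ge\mathcal E_p(k)$. Altogether,
$$\limsup_N\|k_N-k\|\le\theta\|k'\|_\infty .$$

The norm of $H$ controls first derivatives. By (6.4), we can therefore fix $\theta$ and $c_2>0$ such that $|k_N'|\ge c_2$ on every $[x-\theta\sqrt\lambda,x]$ for large $N$. At one endpoint of each such interval, $|k_N|\ge c_2\theta\sqrt\lambda/2$. These endpoints carry $N/2-o(N)$ sample times, which proves (6.3).

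Let $\tilde\epsilon_i=\epsilon_i-\epsilon_i'$, where $\epsilon'$ is an independent copy of $\epsilon$. By (6.2), $\mathbb P(|\sum w_i\tilde\epsilon_i|>2\eta)\le2\eta$. The contraction principle [6, Th. 4.4] states that
$$\mathbb P\Big(\Big|\sum a_i\xi_i\Big|>x\Big)\le2\,\mathbb P\Big(\Big|\sum\xi_i\Big|>x\Big)$$
for independent symmetric $\xi_i$ and $|a_i|\le1$. Apply it to $\xi_i=w_i\tilde\epsilon_i$, with $a_i=c_1/(N\sqrt\lambda\,w_i)$ on $n$ of the indices in (6.3) and $a_i=0$ elsewhere. For all $n\le\lceil N/3\rceil$ this gives
$$\mathbb P\big(|\tilde\epsilon_1+\dots+\tilde\epsilon_n|>2\eta N\sqrt\lambda/c_1\big)\le4\eta .$$
Split the $N$ indices into three such blocks. Since $m_N$ is a median,
$$\mathbb P\big(|\bar\epsilon_N-m_N|>6\eta\sqrt\lambda/c_1\big)\le2\,\mathbb P\big(|\bar\epsilon_N-\bar\epsilon_N'|>6\eta\sqrt\lambda/c_1\big)\le24\eta$$
for large $N$. As $\eta$ is arbitrary, (C2) follows.

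*Necessity of* (C3). By (C2) and Theorem 3.2, $S(\epsilon-m_N)(t)\to0$ in probability on equidistributed designs. So (6.2) applies to the nonrandom quantity $m_NS1(t)$. With $\eta=1/2$ it gives $|m_NS1(t)|\le1/2$ whenever $\Delta<\Delta_0$ and $N$ is large.

By Lemma 5.1(a), there is a $(\Delta_0/3)$-dense $X$ with $g(t)\ne\Pi_Xg(t)$. In the $X$-design, move half of the times at the smallest node to $\omega=\lambda^{1/(2r-1)}$. For large $N$ the discrepancy is at most $2\Delta_0/3+1/N<\Delta_0$. Using the new multiplicities, put
$$M=K(X,X)+\operatorname{diag}(\alpha/n_x),\qquad q=K(\cdot,X)M^{-1}\mathbf 1,$$
$$\tilde K(s,s')=K(s,s')-K(s,X)M^{-1}K(X,s').$$
Block inversion in (2.4) gives
$$S1(t)=q(t)+\frac{(1-q(\omega))\,\tilde K(t,\omega)}{\tilde K(\omega,\omega)+\alpha/n_\omega}.$$

Since $M\to K(X,X)$, the value $q(t)$ is bounded and $q(\omega)\to0$. The denominator is positive and $O(\omega^{2r-1})$, because $0\le\tilde K(\omega,\omega)\le K(\omega,\omega)$ and $\alpha/n_\omega=O(\lambda)$. Finally, $\omega^{-r}K(x,\omega)\to g(x)/r!$ for fixed $x>0$, so
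$$\omega^{-r}\tilde K(t,\omega)\to\big(g(t)-\Pi_Xg(t)\big)/r!\ne0 .$$
Thus $|S1(t)|\ge c_3\omega^{1-r}$ for some $c_3>0$ and all large $N$. It follows that $m_N=O(\omega^{r-1})$, which is (C3). □

**Remark 6.2.** When $\lambda_N\to0$, one may replace $h_{\lambda_N}$ by $f$ in (i) and (ii). In that case the proof uses only that $h_{\lambda_N}$ is independent of the design and tends to $f$ when $f\in\mathcal F$.

The necessity statement concerns the whole class of equidistributed designs. On a particular design, such as the equidistant one, convergence can hold under weaker conditions.

## 7. Examples

We close by evaluating the three conditions in some cases.

First let $\lambda_N$ be constant. All three conditions hold, and we recover [2, Th. 4.1]. The convergence now takes place in $C^{r-2}[0,1]$, and the weak law of large numbers replaces normality.

Next let the errors have mean zero and finite positive variance, and let $\lambda_N\to0$. By the central limit theorem, (C2) is equivalent to $\inf N\lambda_N>0$. Since $m_N=o(N^{-1/2})$, this also implies (C3). So $y_N\to f$ in probability on all equidistributed designs if and only if
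$$f\in\mathcal F\qquad\text{and}\qquad\inf_NN\lambda_N>0 .$$
At the boundary value $\lambda_N=1/N$, equidistribution can even be dropped. If the largest subinterval free of sample times shrinks to zero, every fixed $\delta$ is eventually admissible, and (6.1) gives uniform convergence for $f\in\mathcal F$.

The cubic and exponential splines in the experiments of [2] both have $r=2$. For them, $\mathcal F$ is the class of Lipschitz functions vanishing at $0$. It contains $\sin\pi t$, which is not an output of finite energy, but it does not contain $\sqrt t$. For $r=3$, even $\sin\pi t$ is excluded, because its initial slope is nonzero. By Theorem 6.1, this defect is not confined to the initial time. For every $\lambda_N\to0$ and every $t\in(0,1]$, with at most one exception, convergence at $t$ fails on some equidistributed sequence of designs.

For symmetric stable errors of index $p\in(1,2)$, we have $m_N=0$, and $\bar\epsilon_N$ has the law of $N^{1/p-1}\epsilon_1$. The two noise conditions reduce to $\inf N^{2-2/p}\lambda_N>0$.

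Finally, (C3) does not follow from (C2). Let $\epsilon_1$ be bounded below, with mean zero and $\mathbb P(\epsilon_1>x)\sim1/(x\log^2x)$. The stable limit theorem [1, Sect. 3.8] shows that
$$(\log N)^2\Big(\bar\epsilon_N-\mathbb E\big[\epsilon_1\mathbf 1_{\{|\epsilon_1|\le N/\log^2N\}}\big]\Big)$$
has a nondegenerate limit law. The truncated mean, and hence $m_N$, is asymptotic to $-1/\log N$. Thus (C2) says that $\liminf\lambda_N(\log N)^4>0$, whereas (C3) is the stronger requirement
$$\liminf_{N\to\infty}\lambda_N(\log N)^{(2r-1)/(r-1)}>0 .$$
For this noise, the least permissible amount of smoothing depends on the relative degree of the system.
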